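\documentclass[10pt]{article}
\usepackage{a4wide,amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\boxit}[1]{\par\medskip\noindent\framebox[\textwidth]{\parbox{0.95\textwidth}{#1}}\par\medskip}
\newcommand{\blem}[2]{\boxit{\begin{lemma}\label{#1}\rm #2\end{lemma}}}
\newcommand{\bthm}[2]{\boxit{\begin{theorem}\label{#1}\rm #2\end{theorem}}}
\newenvironment{proof}{\noindent{\bf Proof.}\ }{\hfill$\Box$\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tG}{\widetilde{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\nuc}[1]{\|#1\|_{\rm nuc}}
\newcommand{\alg}{{\sf ADPREC}}
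\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Limits of a unified convergence theory for adaptive\\ first-order methods at fixed batch size, including\\ an $\epsilon^{-\Theta(n)}$ complexity for adaptive Muon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \alg\ framework of Gratton and Toint covers AdaNorm, AdaGrad and adaptive Muon, and its convergence theory requires the variance of the gradient oracle to decay. We determine when this requirement can be dropped, for an oracle that averages a fixed number $b$ of samples of bounded variance. With a scalar preconditioner, the method converges for all unbiased noise if and only if its norm is Euclidean. For symmetric noise, it converges for every norm if $b$ is even, and only for strictly convex dual norms if $b$ is odd. Adaptive Muon thus converges with two samples and may fail with three. Our main result is that this convergence can be extremely slow. On $n\times n$ matrices, the worst-case number of iterations needed to reach accuracy $\epsilon$ lies between $\epsilon^{-(n+5)}$ and $\epsilon^{-(2n+4)}$, and is $\epsilon^{-8}$ for $n=2$, up to constants and logarithms. The lower bound uses noise supported on a lattice in a division algebra. The exponent remains at least linear in $n$ for every stepsize rule and every fixed momentum.
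\end{abstract}

{\small\textbf{Keywords:} Nonconvex optimization, stochastic first-order methods, lower complexity bounds, symmetric noise, AdaGrad, Muon.}

\section{Introduction}

This paper is about the cost of computing an approximate first-order critical point of
\begin{equation}\label{problem}
\min_X f(X),
\end{equation}
where $f$ is smooth and its gradient $G(X)$ is only accessible through a random estimate $\tG$. Gratton and Toint \cite{GT} have proposed a framework for this problem, called \alg, in which each block of variables has its own norm and its own adaptive preconditioner. It contains AdaNorm, full and diagonal AdaGrad \cite{DHS} and an adaptive version of Muon \cite{Jordan,AdaGO}. If the oracle is unbiased and its variance at iteration $k$ is $\cO(k^{-\alpha})$ with $0<\alpha<1$, they prove that the average expected gradient norm is $\cO(k^{-\alpha/2}\sqrt{\log k})$ \cite[Corollary~3.11]{GT}.

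This bound gives no convergence for bounded variance ($\alpha=0$), although AdaNorm and AdaGrad then converge like $k^{-1/4}$ up to logarithms \cite{Faw,Wang,Yang}. The restriction is justified in \cite{GT} by a $2\times2$ example on which Muon makes no progress, by the same mechanism as in an earlier example for sign descent \cite{Kari}. The noise in this example is symmetric, since it takes two opposite values with equal probabilities\footnote{We read the second value of the oracle in \cite[Section~3.2]{GT} as $\diag(-r,-3r)$, as unbiasedness requires.}. If two samples are averaged, the noise cancels half of the time and the example no longer works. One may therefore ask whether a unified theory under bounded variance exists after all, and which rate it could offer.

Other known failures of Muon rely on skewed noise \cite{DDJ}, unbalanced finite sums \cite{HPJ} or nonsmoothness \cite{Parsh}. Symmetric noise is usually seen as harmless for nonlinear updates, but the positive results we draw on assume more than symmetry: a density that is positive near zero \cite{PT,Jako}, unimodality for sign descent \cite{Bern}, or an isotropic Gaussian law for Muon \cite{Xie}. With batches or momentum tuned to the accuracy $\epsilon$, Muon needs $\cO(\epsilon^{-4})$ samples under bounded variance, and the matrix size appears in the matching lower bounds only as a factor \cite{ZL,HPS}.

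We study \alg\ when the oracle averages a fixed number $b$ of samples. Our contributions are as follows.
\begin{enumerate}
\item We characterize the norms for which bounded variance is sufficient with a scalar preconditioner (Theorem~\ref{th:tri}). They are the Euclidean norms for unbiased noise, the norms with strictly convex dual for symmetric noise and odd $b$, and all norms for symmetric noise and even $b$.
\item We bound the possible improvement of the rate of \cite{GT} under symmetric noise, for any combination of its four methods whose largest Muon block has smaller dimension $n\ge2$ (Theorem~\ref{th:muon}). For odd $b$, the worst-case rate is exactly $k^{-\alpha/2}$. For even $b$, it lies, up to a logarithm, between
\[
k^{-\frac{\alpha}{2}-\frac{1-\alpha}{2\lfloor n/2\rfloor+6}}
\quad\mbox{and}\quad
k^{-\frac{\alpha}{2}-\frac{1-\alpha}{2n+4}}.
\]
The two exponents coincide for $n=2$. For $\alpha=0$ the complexity is $\epsilon^{-\Theta(n)}$, so that no exponent independent of the matrix size is possible.
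\item We show that neither the choice of stepsizes nor a fixed momentum removes this linear growth of the exponent (Theorem~\ref{th:mom}).
\end{enumerate}
The lattices behind the lower bound are classical, and are known in coding theory as space-time codes with non-vanishing determinant \cite{SRS,Elia}. What is new is their use as gradient noise.

Section~\ref{sec:algo} recalls the framework and describes the oracle. Upper bounds are proved in Section~\ref{sec:upper} and lower bounds in Section~\ref{sec:lower}. They are combined in Section~\ref{sec:appl}, and Section~\ref{sec:concl} lists what remains open.

\medskip\noindent
\textbf{Notations:} We write $\|\cdot\|_E$, $\|\cdot\|_F$, $\|\cdot\|_s$ and $\nuc{\cdot}$ for the Euclidean, Frobenius, spectral and nuclear norms, and $\ip{A,B}=\tr(A^TB)$. A norm is Euclidean if it derives from an inner product, and strictly convex if its unit sphere contains no segment. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on the blocks and on the parameters $b,\alpha,\sigma,\eta,\varsigma,L_G,\kappa_f,\mu$ introduced below.

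\section{Algorithmic framework and gradient oracle}\label{sec:algo}

As in \cite{GT}, $X=(X_1,\ldots,X_L)$, where $X_\ell\in\R^{n_\ell\times m_\ell}$ has $d_\ell=n_\ell m_\ell$ entries. Block $\ell$ carries a norm $\|\cdot\|_\ell$ with dual $\|\cdot\|_{*,\ell}$, and we set $\|D\|^2=\sum_\ell\|D_\ell\|_\ell^2$ and $\|D\|_*^2=\sum_\ell\|D_\ell\|_{*,\ell}^2$. The normalization $\cN_\ell(D)$ is a measurable choice of a maximizer of $\ip{D,V}$ over $\|V\|_\ell\le1$, with $\cN_\ell(0)=0$.

\boxit{{\bf Algorithm 2.1: \alg\ \cite{GT}}\\[1ex]
Given $X_0$ and $\eta,\varsigma>0$, set $\Gamma_{-1,\ell}=\varsigma I_{d_\ell}$. For $k=0,1,\ldots$, obtain an estimate $\tG_k$ of $G_k=G(X_k)$ and compute, on each block,
\begin{align*}
\Gamma_{k,\ell}&=\Gamma_{k-1,\ell}+\cU_\ell(\tG_{k,\ell}),
&Z_{k,\ell}&=\Gamma_{k,\ell}^{-1/2}\tG_{k,\ell},\\
S_{k,\ell}&=\|Z_{k,\ell}\|_{*,\ell}\,\cN_\ell(Z_{k,\ell}),
&X_{k+1,\ell}&=X_{k,\ell}-\eta S_{k,\ell}.
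\end{align*}}

\subsection{Two kinds of blocks}

A \emph{scalar block} has an arbitrary norm and $\cU_\ell(D)=(\|D\|_{*,\ell}^2/d_\ell)I_{d_\ell}$. Then $\Gamma_{k,\ell}=\gamma_{k,\ell}I_{d_\ell}$ and $Z_{k,\ell}=\tG_{k,\ell}/\sqrt{\gamma_{k,\ell}}$. The norm $\|\cdot\|_E$ gives AdaNorm, and a product of one-dimensional scalar blocks gives diagonal AdaGrad. The spectral norm, whose dual is the nuclear norm, gives adaptive Muon. We then speak of a \emph{Muon block} of \emph{size} $\min[n_\ell,m_\ell]$.

A \emph{full block} is a vector block with norm $\|\cdot\|_E$ and $\cU_\ell(D)=DD^T$, which gives full AdaGrad. All blocks below are of one of these two kinds. For both, a direct computation shows that
\begin{equation}\label{ident}
\tr\cU_\ell(D)=\|D\|_{*,\ell}^2
\quad\mbox{and}\quad
\|Z_{k,\ell}\|_{*,\ell}^2=\tr\big(\Gamma_{k,\ell}^{-1}\cU_\ell(\tG_{k,\ell})\big)\le d_\ell.
\end{equation}

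\subsection{Assumptions}

We fix $\kappa_f,L_G,\sigma>0$, $\alpha\in[0,1)$ and an integer $b\ge1$. The symbols $\E_k$ and $\PP_k$ denote conditioning on iterations $0$ to $k-1$.

\begin{assumption}[Boundedness]\label{a1}
$f(X)\ge f(X_0)-\kappa_f$ for all $X$.
\end{assumption}
\begin{assumption}[Smoothness]\label{a2}
$f$ is differentiable and $\|G(X)-G(Y)\|_*\le L_G\|X-Y\|$ for all $X,Y$.
\end{assumption}
\begin{assumption}[Batch oracle]\label{a3}
$\tG_k=G_k+\xi_k$ with $\xi_k=\frac1b\sum_{i=1}^b\zeta_k^i$. Given the past, the $\zeta_k^i$ are independent and identically distributed, with $\E_k[\zeta_k^i]=0$ and $\E_k\|\zeta_k^i\|_*^2\le\sigma_k^2=\sigma^2/(k+1)^\alpha$.
\end{assumption}
\begin{assumption}[Symmetry]\label{a4}
Given the past, $\zeta_k^i$ and $-\zeta_k^i$ have the same law.
\end{assumption}

\noindent
The law of the noise may depend on $k$ and on the past. Note that a batch whose size is even and grows with $k$ can be viewed as the case $b=2$, each half acting as one sample. We set $\nu_k^2=\sum_{j=0}^k\sigma_j^2$, so that $\nu_k$ is of order $(k+1)^{(1-\alpha)/2}$.

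\section{Convergence analysis for symmetric noise}\label{sec:upper}

Our analysis measures the progress made on block $\ell$, when the gradient is $G$ and the noise is $\pm A$, by
\[
q_\ell(A,G)=\tfrac12\|A+G\|_{*,\ell}^2+\tfrac12\|A-G\|_{*,\ell}^2-\|A\|_{*,\ell}^2.
\]
If we write $\|A\pm G\|_{*,\ell}=a\pm e$, the triangle inequality gives
\begin{equation}\label{ae}
q_\ell(A,G)=a^2+e^2-\|A\|_{*,\ell}^2,
\qquad a\ge\max\big[\|A\|_{*,\ell},\|G\|_{*,\ell}\big],
\qquad |e|\le\|A\|_{*,\ell}.
\end{equation}
Hence $q_\ell\ge0$. For a Euclidean norm, $q_\ell(A,G)=\|G\|_{*,\ell}^2$.

\subsection{Nuclear norm inequalities}

For the nuclear norm, $q_\ell$ vanishes along the segments contained in spheres, which are described in \cite{HP}. We need quantitative information. The first inequality below is in the spirit of Haagerup's complex convexity inequality for the trace class (see \cite{DGT}).

\blem{lem:trace}{Let $A$ and $G$ be square matrices, with $A=OP$, $O$ orthogonal and $P\succeq0$. Let $H=O^TG$, $K=\frac12(H-H^T)$ and $a=\frac12(\nuc{A+G}+\nuc{A-G})$. Then
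\begin{equation}\label{tr1}
a^2\ge\nuc{A}^2+\nuc{K}^2
\end{equation}
and, for every vector $z$,
\begin{equation}\label{tr2}
|z^THz|\le z^TPz+(a-\nuc{A})\|z\|_E^2.
\end{equation}}

\begin{proof}
We have $2a=\nuc{P+H}+\nuc{P-H^T}\ge2\nuc{P+K}$. The partial isometry $W$ in the polar decomposition of $K$ is skew-symmetric, so $\|\cos\varphi\,I+\sin\varphi\,W\|_s\le1$ for all $\varphi$. Pairing this matrix with $P+K$ gives $a\ge\cos\varphi\,\tr P+\sin\varphi\,\nuc{K}$. Since $\tr P=\nuc{A}$, maximizing over $\varphi$ proves \eqref{tr1}.

If $\|z\|_E=1$, pairing $P\pm H$ with $I$ and $P\mp H$ with $I-2zz^T$ gives $2a\ge2\tr P-2z^TPz\pm2z^THz$, which proves \eqref{tr2}.
\end{proof}

We next show that at most $n$ linear conditions on $A$ force $q_\ell(A,G)$ to be positive. Consider a Muon block of size $n$ and $G\ne0$. After a transposition, a change of orthonormal bases and the addition of zero rows, the matrices of this block are square, only their first $n$ rows may be nonzero, and $G=\diag(s_1,s_2,\ldots)$ with $s_1\ge s_2\ge\cdots\ge0$. Define
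\[
(r,\cI)=\begin{cases}(n-1,\{1\})&\mbox{if } s_n\le s_1/2,\\ (n,\{1,\ldots,n\})&\mbox{otherwise,}\end{cases}
\qquad\mbox{and}\qquad
\cS(A)=\tfrac12\Pi(A+A^T)\Pi,
\]
where $\Pi$ is the projector on the first $r$ coordinates.

\blem{lem:kink}{Suppose that $\|\cS(A)x\|_E\le s_1/8$ for a unit vector $x$ supported in $\cI$. Then
\begin{equation}\label{kink}
q_\ell(A,G)\ge\frac{s_1^2}{6400\,n}\min\left[1,\frac{s_1}{\|A\|_s}\right].
\end{equation}
If $r=n$, this also holds with $\|A\|_s$ replaced by $\|\cS(A)\|_s$.}

\begin{proof}
By homogeneity, let $s_1=1$. Write $q=q_\ell(A,G)$. We may assume that $q\le1/6400$. With the notation of Lemma~\ref{lem:trace}, \eqref{ae} and \eqref{tr1} give $\|K\|_F\le\sqrt q$ and, because $a\ge1$, also $a-\nuc{A}\le q$.

Let $O_+$ and $O_-$ be the symmetric and skew-symmetric parts of $O$. From $2K=O^TG-GO$ and $2OKO^T=GO^T-OG$, we obtain
\[
O_-G+GO_-=-K-OKO^T
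\quad\mbox{and}\quad
O_+G-GO_+=K-OKO^T.
\]
Both matrices have Frobenius norm at most $2\sqrt q$, and their entries are $(s_i+s_j)[O_-]_{ij}$ and $(s_j-s_i)[O_+]_{ij}$. If $j\in\cI$, then $s_i+s_j\ge\frac12$ for all $i$, and $s_j-s_i\ge\frac12$ for $i>r$. Let $\Pi_{\cI}$ be the projector on the coordinates in $\cI$. Then $O_-\Pi_{\cI}$ and $(I-\Pi)O_+\Pi_{\cI}$ have Frobenius norm at most $4\sqrt q$. The symmetric contraction $V=\Pi O_+\Pi$ therefore satisfies
\begin{equation}\label{OV}
\|(O-V)\Pi_{\cI}\|_s\le8\sqrt q
\quad\mbox{and}\quad
\|(O^T-V)\Pi_{\cI}\|_s\le8\sqrt q.
\end{equation}

Let $w=Vx$ and $\Lambda=x^TPx+w^TPw$. By \eqref{OV}, $O^Tw=x+v_1$ and $O^Tx=w+v_2$ with $\|v_i\|_E\le8\sqrt q$. Using $2|v^TPz|\le v^TPv+z^TPz$, we find that
\begin{equation}\label{Lam}
\tfrac14\ge2w^T\cS(A)x=(x+v_1)^TPx+(w+v_2)^TPw\ge\tfrac12\Lambda-64q\|A\|_s.
\end{equation}
On the other hand, \eqref{tr2} with $z=x\pm w$ gives
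\[
4w^T(H-K)x=(x+w)^TH(x+w)-(x-w)^TH(x-w)\le2\Lambda+4q,
\]
while $w^T(H-K)x=(x-Ov_2)^TGx-w^TKx\ge\frac12-9\sqrt q$. Thus $\frac12\Lambda\ge\frac12-9\sqrt q-q\ge\frac38$, and \eqref{Lam} yields $q\|A\|_s\ge1/512$. This proves \eqref{kink}.

If $r=n$, then $\Pi_{\cI}=\Pi$ and $A=\Pi A$, so that \eqref{OV} gives
\[
\nuc{A}=\ip{V,\cS(A)}+\ip{\Pi(O-V),A}\le n\|\cS(A)\|_s+\tfrac1{10}\nuc{A}.
\]
Hence $\|A\|_s\le2n\|\cS(A)\|_s$ and $q\|\cS(A)\|_s\ge1/(1024n)$.
\end{proof}

\subsection{Expected descent and global rate of convergence}

An odd monotone transformation of the gradient gives descent on average under symmetric noise, an idea that goes back to \cite{PT}. The \alg\ step is such a transformation, even though the preconditioner depends on the current sample.

\blem{lem:pot}{The function $\Phi_{k,\ell}(D)=\tr\big((\Gamma_{k-1,\ell}+\cU_\ell(D))^{1/2}\big)$ is even and convex, and $S_{k,\ell}$ is a subgradient of $\Phi_{k,\ell}$ at $\tG_{k,\ell}$. Moreover, if $\bar\Phi=\frac12\big(\Phi_{k,\ell}(A+G)+\Phi_{k,\ell}(A-G)\big)$, then
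\begin{equation}\label{pot}
\bar\Phi^2-\Phi_{k,\ell}(A)^2\ge\frac{\varsigma}{\varsigma+\|A\|_{*,\ell}^2}\;q_\ell(A,G).
\end{equation}}

\begin{proof}
We drop the index $\ell$. On a scalar block, $\Phi_k=\sqrt d\,\varphi$, where $\varphi(D)=(g+\|D\|_*^2)^{1/2}$ and $g=d\gamma_{k-1}\ge\varsigma$. This function is even and convex. Since $\cN(Z_k)$ is a subgradient of $\|\cdot\|_*$ at $\tG_k$, the chain rule gives the subgradient $\sqrt d\,\|\tG_k\|_*\cN(Z_k)/\varphi(\tG_k)=S_k$. Let $\bar\varphi=\bar\Phi/\sqrt d\ge\varphi(A)$. With $a$ and $e$ as in \eqref{ae}, we have $\varphi(A\pm G)=\bar\varphi\pm ae/\bar\varphi$. Moreover, $(a^2-\|A\|_*^2)(\|A\|_*^2-e^2)\ge0$ gives $a^2e^2\le\|A\|_*^2\,q(A,G)$. Therefore
\[
\bar\varphi^2-\varphi(A)^2=q(A,G)-\frac{a^2e^2}{\bar\varphi^2}\ge q(A,G)\left(1-\frac{\|A\|_*^2}{g+\|A\|_*^2}\right),
\]
which implies \eqref{pot}.

On a full block, $\Phi_k(D)=\nuc{[\Gamma^{1/2},D]}$ with $\Gamma=\Gamma_{k-1}$. This function is even and convex, with gradient $(\Gamma+DD^T)^{-1/2}D$. We apply \eqref{tr1} to $[\Gamma^{1/2},A]$ and $[0,G]$, each completed by a zero row. The first $d$ rows of $O$ form the matrix $R=(\Gamma+AA^T)^{-1/2}[\Gamma^{1/2},A]$. Only the last column $y=R^TG$ of $H$ is nonzero, and $\|y\|_E=\|G\|_E$. Hence
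\[
\nuc{K}^2=\|y\|_E^2-[y]_{d+1}^2\ge\big(1-A^T(\Gamma+AA^T)^{-1}A\big)\|G\|_E^2\ge\frac{\varsigma\,\|G\|_E^2}{\varsigma+\|A\|_E^2},
\]
where we used $\Gamma\succeq\varsigma I$. This gives \eqref{pot}.
\end{proof}

The rate of convergence is now governed by
\[
Q_{k,\ell}=\E_k\Big[q_\ell(\xi_{k,\ell},G_{k,\ell})\,\mathbf{1}\big\{\|\xi_{k,\ell}\|_{*,\ell}\le2\sigma_k\big\}\Big].
\]

\bthm{th:master}{Suppose that Assumptions~\ref{a1} to \ref{a4} hold, and that $t\in(0,4]$ and $\psi>0$ are such that, for all $j$ and $\ell$,
\begin{equation}\label{gain}
Q_{j,\ell}\ge\psi\,\|G_{j,\ell}\|_{*,\ell}^2
\quad\mbox{whenever}\quad\|G_{j,\ell}\|_{*,\ell}\ge t\sigma_j.
\end{equation}
Then, for all $k\ge0$ and with $C$ independent of $t$ and $\psi$,
\begin{equation}\label{rate}
\frac1{k+1}\sum_{j=0}^k\E\|G_j\|_*\le\frac{C}{\sqrt{k+1}}\left(t\,\nu_k+\frac{\log(k+2)}{t\,\psi}\right).
\end{equation}}

\begin{proof}
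The quantity $\Theta_j=(1+\sum_{i\le j}\|G_i\|_*^2+\sum_{i<j}\|\xi_i\|_*^2)^{1/2}$ is nondecreasing in $j$ and is known before $\xi_j$ is drawn. Let $\bar\Phi$ be as in Lemma~\ref{lem:pot} at iteration $j$, with $A=\xi_{j,\ell}$ and $G=G_{j,\ell}$. The subgradient inequality, the evenness of $\Phi_{j,\ell}$ and the symmetry of $\xi_j$ give
\[
\E_j\ip{G_{j,\ell},S_{j,\ell}}\ge\E_j\big[\Phi_{j,\ell}(\xi_{j,\ell}+G_{j,\ell})-\Phi_{j,\ell}(\xi_{j,\ell})\big]=\E_j\big[\bar\Phi-\Phi_{j,\ell}(\xi_{j,\ell})\big].
\]
The last integrand is at least $(\bar\Phi^2-\Phi_{j,\ell}(\xi_{j,\ell})^2)/(2\bar\Phi)\ge0$. Since $\Phi_{j,\ell}(D)^2\le d_\ell\tr(\Gamma_{j-1,\ell}+\cU_\ell(D))$, \eqref{ident} shows that $\bar\Phi\le C\Theta_j$ when $\|\xi_{j,\ell}\|_{*,\ell}\le2\sigma_j$. Thus \eqref{pot} yields
\begin{equation}\label{desc}
\E_j\ip{G_{j,\ell},S_{j,\ell}}\ge c\,Q_{j,\ell}/\Theta_j.
\end{equation}

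By \eqref{ident}, the steps are bounded. As $\|G_0\|_*^2\le2L_G\kappa_f$, we deduce that $\|G_j\|_*\le C(j+1)$. The concavity of $\log\det$ (see \cite[Lemma~3.4]{GT}), \eqref{ident} and Jensen's inequality then give
\[
\sum_{j=0}^k\E\|Z_{j,\ell}\|_{*,\ell}^2\le\E\log\det\frac{\Gamma_{k,\ell}}{\varsigma}\le d_\ell\log\frac{\E\tr\Gamma_{k,\ell}}{d_\ell\,\varsigma}\le C\log(k+2).
\]
Summing the inequalities $f(X_{j+1})\le f(X_j)-\eta\ip{G_j,S_j}+\frac12L_G\eta^2\|Z_j\|_*^2$ and using \eqref{desc} and Assumption~\ref{a1}, we obtain
\[
\E[Y]\le\frac{C\log(k+2)}{\psi},
\quad\mbox{where}\quad
Y=\frac1{\psi\,\Theta_k}\sum_{j=0}^k\sum_{\ell=1}^LQ_{j,\ell}.
\]

Now let $U^2=\sum_{j\le k}\|G_j\|_*^2$ and $R^2=1+\sum_{j<k}\|\xi_j\|_*^2$, so that $\Theta_k\le U+R$ and $\E[R]\le C\nu_k$. Condition \eqref{gain} implies that $U^2\le Lt^2\nu_k^2+Y(U+R)$, and hence that
\[
U\le Y+\sqrt L\,t\nu_k+\sqrt{YR}\le\sqrt L\,t\nu_k+tR+5Y/t.
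\]
Taking expectations and using $\sum_{j\le k}\|G_j\|_*\le\sqrt{k+1}\,U$ proves \eqref{rate}.
\end{proof}

\subsection{The role of an even batch size}

When $b$ is even, the noise is the difference of two independent copies of a random variable, and such a difference cannot avoid the origin. This pigeonhole argument is classical (see \cite{AY}), and pairwise averages play a similar role in the Hodges--Lehmann estimator \cite{HL}.

\blem{lem:pigeon}{Suppose that Assumptions~\ref{a3} and \ref{a4} hold with $b$ even. Let $\mathcal L$ be a linear map, determined by the past, from block $\ell$ to a normed space of dimension $r$, such that $\|\mathcal L(D)\|\le\|D\|_{*,\ell}$. Then, for all $\rho>0$,
\[
\PP_k\big[\|\xi_{k,\ell}\|_{*,\ell}\le2\sigma_k\mbox{ and }\|\mathcal L(\xi_{k,\ell})\|\le\rho\sigma_k\big]\ge\tfrac12(1+4/\rho)^{-r}.
\]}

\begin{proof}
We have $\xi_{k,\ell}=Y-Y'$, where $Y=\frac1b\sum_{i\le b/2}\zeta^i_{k,\ell}$ and $Y'=-\frac1b\sum_{i>b/2}\zeta^i_{k,\ell}$ are conditionally independent with the same law. Since $\E_k\|Y\|_{*,\ell}^2\le\sigma_k^2/4$, the event $\|Y\|_{*,\ell}\le\sigma_k$ has probability at least $\frac34$. By the usual volume argument, the ball of radius $\sigma_k$ of the target space can be partitioned into $M\le(1+4/\rho)^r$ cells of diameter at most $\rho\sigma_k$. Let $p_i$ be the probability that $\|Y\|_{*,\ell}\le\sigma_k$ and $\mathcal L(Y)$ lies in cell $i$. The probability to be bounded is at least $\sum_ip_i^2\ge9/(16M)$.
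\end{proof}

\blem{lem:psi}{Under Assumptions~\ref{a3} and \ref{a4}, condition \eqref{gain} holds on block $\ell$
\begin{enumerate}
\item[(i)] for $t=4$ and $\psi=9/16$, in all cases;
\item[(ii)] for every $t\in(0,1]$ and some $\psi=\psi(t)>0$, if $\|\cdot\|_{*,\ell}$ is strictly convex, with $\psi=3/4$ if it is Euclidean;
\item[(iii)] for every $t\in(0,1]$ and $\psi=c\,t^{d_\ell}$, if $b$ is even;
\item[(iv)] for every $t\in(0,1]$ and $\psi=c\,t^n$, if $b$ is even and $\ell$ is a Muon block of size $n$.
\end{enumerate}}

\begin{proof}
Write $G=G_{j,\ell}$ and $\xi=\xi_{j,\ell}$, drop the index $\ell$, and suppose that $\|G\|_*\ge t\sigma_j$. We have $\PP_j[\|\xi\|_*\le2\sigma_j]\ge\frac34$. By \eqref{ae}, $q(A,G)\ge\frac34\|G\|_*^2$ if $\|A\|_*\le\frac12\|G\|_*$. This gives (i). It also gives (iii), by Lemma~\ref{lem:pigeon} with $\mathcal L$ the identity and $\rho=t/2$.

By \eqref{ae}, $q(A,G)=0$ implies $\|A\pm G\|_*=\|A\|_*$, which forces $G=0$ if the norm is strictly convex. Thus (ii) holds with $\psi=\frac34\min\{q(A,G):\|G\|_*=1,\ \|A\|_*\le2/t\}>0$.

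For (iv), we use the notation of Lemma~\ref{lem:kink}, and note that $s_1\ge\nuc{G}/n\ge t\sigma_j/n$. For each unit vector $x$ supported in $\cI$, Lemma~\ref{lem:pigeon} with $\mathcal L(A)=\cS(A)x$ and $\rho=t/(8n)$ gives
\begin{equation}\label{Ex}
\PP_j\big[\nuc{\xi}\le2\sigma_j\mbox{ and }\|\cS(\xi)x\|_E\le s_1/8\big]\ge c\,t^r.
\end{equation}
If $r=n-1$, then $q(\xi,G)\ge c\,t\,s_1^2$ on this event by \eqref{kink}, and (iv) follows. If $r=n$, let $x$ be uniformly distributed on the unit sphere of $\R^n$. For a fixed $A$, we have $\|\cS(A)x\|_E\ge\|\cS(A)\|_s|v^Tx|$ for some unit vector $v$ of $\R^n$, so that
\[
\PP_x\big[\|\cS(A)x\|_E\le s_1/8\big]\le C\min\big[1,s_1/\|\cS(A)\|_s\big].
\]
If this probability is positive, the last part of Lemma~\ref{lem:kink} applies. Hence, for every $A$,
\[
q(A,G)\ge c\,s_1^2\;\PP_x\big[\|\cS(A)x\|_E\le s_1/8\big].
\]
Setting $A=\xi$ and using Fubini's theorem and \eqref{Ex}, we obtain $Q_{j,\ell}\ge c\,t^ns_1^2$.
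\end{proof}

\section{Lower bounds}\label{sec:lower}

In this section there is a single scalar block, and we omit its index. Further blocks of either kind may be added by giving them zero gradient and zero noise.

\subsection{Ramp functions and two cases of failure}

All our examples use the same convex function. Given $F$ with $\|F\|_*=1$ and $0<\epsilon\le\sqrt{L_G\kappa_f/2}$, the \emph{ramp} of direction $F$ and slope $\epsilon$ is
\[
f(X)=\int_0^{\ip{F,X}}\min\big[\epsilon,L_G\max[v,0]\big]\,dv,
\qquad\mbox{with $X_0$ such that }\ip{F,X_0}=\frac{\kappa_f}{\epsilon}.
\]
It satisfies Assumptions~\ref{a1} and \ref{a2}. Writing $u_k=\ip{F,X_k}$, we have
\begin{equation}\label{ramp}
G_k=\epsilon F\quad\mbox{whenever}\quad u_k\ge u_0-\frac{\kappa_f}{2\epsilon}.
\end{equation}
We call $D$ \emph{flat} if $\|D+tF\|_*$ is constant for $t$ near zero. If $V$ maximizes $\ip{D,V}$ over the unit ball, then $\|D+tF\|_*\ge\|D\|_*+t\ip{F,V}$ for all $t$. Therefore
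\begin{equation}\label{flat}
\ip{F,V}=0\quad\mbox{if $D$ is flat.}
\end{equation}
In particular, $u_{k+1}=u_k$ if $\tG_k$ is flat. Our first result extends the example of \cite{GT}.

\bthm{th:odd}{Suppose that $b$ is odd and that $\|\cdot\|_*$ is not strictly convex. For each $k$, there is a problem satisfying Assumptions~\ref{a1} to \ref{a4} on which $\|G_j\|_*=c\,\sigma_k$ for all $j\le k$. If $\alpha=0$, this problem does not depend on $k$.}

\begin{proof}
There are $A$ and $F$ of dual norm one and $\theta>0$ such that $\|A+tF\|_*=1$ for $|t|\le\theta$. Take the ramp of direction $F$ and slope $\epsilon=c\,\sigma_k<\theta\sigma_k/b$, and let $\zeta_j^i=\pm\min[\sigma_j,\sigma_k]A$ with independent fair signs. A sum of $b$ signs is never zero. So, for $j\le k$, $\xi_j=\lambda A$ with $|\lambda|\ge\sigma_k/b$, and $\epsilon F+\xi_j$ is flat. We conclude by induction, using \eqref{ramp} and \eqref{flat}.
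\end{proof}

Without symmetry, failure occurs for every non-Euclidean norm. The reason is the classical fact that only inner-product spaces have a linear duality map (see \cite{Amir}).

\bthm{th:skew}{Suppose that $\alpha=0$ and that the norm is not Euclidean. For every $b$, there is a problem satisfying Assumptions~\ref{a1} to \ref{a3} on which, with positive probability, $G_k=G_0\ne0$ for all $k$.}

\begin{proof}
Let $\mathcal D$ be the dense set on which $\frac12\|\cdot\|_*^2$ is differentiable, and let $J$ be its gradient. For $D\in\mathcal D$ and $\lambda\in\R$, we have $\lambda D\in\mathcal D$, $J(\lambda D)=\lambda J(D)$ and $\ip{D,J(D)}=\|D\|_*^2$. Let $\mathcal W$ be the set of pairs $(\E[g],\E[J(g)])$, where $g$ takes finitely many values in $\mathcal D$. This set is convex and stable under multiplication by reals, so it is a subspace. If it were the graph of a map, $J$ would be linear and $\|\cdot\|_*^2$ quadratic. Hence $(0,v)\in\mathcal W$ for some $v\ne0$. Choose $D\in\mathcal D$ with $\ip{D,v}>0$. As $(D,J(D)-tv)\in\mathcal W$ for all $t$, there is a $g$ with $\E[g]=D$ and $\ip{D,\E[J(g)]}<0$.

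Let each sample be $\lambda g$ with probability $p$ and zero otherwise, independently, where $\lambda>0$. Let $\zeta_k^i$ be the sample minus its mean $\lambda pD$, and take the ramp with $\epsilon F=\lambda pD$. As long as $G_k=\epsilon F$, the estimate $\tG_k$ equals the average $\widehat G_k$ of the samples, and
\[
u_{k+1}\ge u_k+\frac{\eta\,y_k}{\sqrt{\gamma_k}},
\quad\mbox{where}\quad
y_k=-\|\widehat G_k\|_*\max\big\{\ip{F,V}:V\in\partial\|\cdot\|_*(\widehat G_k)\big\}.
\]
The $y_k$ are independent and identically distributed. Two or more samples are nonzero with probability $\cO(p^2)$, so
\[
\E[y_k]=\lambda\big(-p(1-p)^{b-1}\ip{F,\E[J(g)]}+\cO(p^2)\big).
\]
We choose $p$ small enough for this to be positive, and then $\lambda$ small enough to meet the bounds on $\epsilon$ and on the variance.

A random walk with positive drift stays nonnegative forever with positive probability. If this happens for the partial sums of the $y_k$, summation by parts gives $\sum_{j\le k}y_j/\sqrt{\gamma_j}\ge0$ for all $k$, because $\gamma_j$ is nondecreasing. By induction, $u_k\ge u_0$ and $G_k=\epsilon F$ for all $k$.
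\end{proof}

\subsection{A lattice of nonsingular matrices}

For even $b$, Lemma~\ref{lem:pigeon} shows that the noise must sometimes be small. Our aim is to make it very rarely close to \emph{singular}, which requires a large set of matrices whose nonzero sums all have a determinant bounded away from zero. Orders in cyclic division algebras have this property \cite{SRS,Elia}. We include a proof of the real version that we need.

\blem{lem:lattice}{For every $h\ge1$, there exist $B_1,\ldots,B_{h^2}\in\R^{h\times h}$ such that $|\det(\sum_iz_iB_i)|\ge1$ for every nonzero $z\in\mathbb Z^{h^2}$.}

\begin{proof}
By Dirichlet's theorem, there are a prime $p'\equiv1\pmod{2h}$ and a prime $p$ that is a primitive root modulo $p'$. The $p'$-th cyclotomic field has a subfield $\mathbb K$ of degree $h$, whose Galois group is cyclic, with generator $\tau$ say. This subfield is real because $(p'-1)/h$ is even. The prime $p$ is inert in the cyclotomic field, and hence in $\mathbb K$. That is, $p\mathfrak o$ is a prime ideal of the ring of integers $\mathfrak o$ of $\mathbb K$.

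For $y\in\mathfrak o$, let $\Delta(y)=\diag(y,\tau y,\ldots,\tau^{h-1}y)$. Let $\Omega$ have entries $[\Omega]_{i,i+1}=1$ and $[\Omega]_{h,1}=p$, and zeros elsewhere. Then $\Omega^h=pI$ and $\Omega\Delta(y)=\Delta(\tau y)\Omega$. For $x\in\mathfrak o^h$, set
\[
B(x)=\sum_{j=0}^{h-1}\Delta(x_j)\,\Omega^j.
\]
Applying $\tau$ to the entries of $B(x)$ gives $\Omega B(x)\Omega^{-1}$. So $\det B(x)$ is an algebraic integer fixed by $\tau$, and belongs to $\mathbb Z$.

Modulo $p\mathfrak o$, $B(x)$ is upper triangular with diagonal $\Delta(x_0)$. Thus $\det B(x)\ne0$ if $x_0\notin p\mathfrak o$. If $x_0\in p\mathfrak o$, then $B(x)=B(x_1,\ldots,x_{h-1},x_0/p)\,\Omega$. Performing this reduction $h$ times replaces $x$ by $x/p$, so it must stop if $x\ne0$. Hence $\det B(x)$ is a nonzero integer for all $x\ne0$. We take for the $B_i$ the images of a $\mathbb Z$-basis of $\mathfrak o^h$.
\end{proof}

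\blem{lem:noise}{Let $h,b\ge1$. For every sufficiently small $\theta>0$, there is a random matrix $\Xi=\Xi^T$ of order $2h$, taking finitely many values and distributed as $-\Xi$, such that $\|\Xi\|_s\le1$ and the average $\bar\Xi$ of $b$ independent copies has the following properties.
\begin{enumerate}
\item[(i)] If $\bar\Xi\ne0$, it has $h$ eigenvalues in $[\theta,1]$ and $h$ eigenvalues in $[-1,-\theta]$.
\item[(ii)] $\PP[\bar\Xi=0]\le C\,\theta^{h+1}$.
\item[(iii)] $\PP\big[\nuc{\bar\Xi}\ge h/2\big]\ge4^{-b}$.
\end{enumerate}}

\begin{proof}
Let $\beta=\sum_i\|B_i\|_s\ge1$, $\theta\le(2b\beta)^{-h}$ and $T=\lfloor\theta^{-1/h}/(2b\beta)\rfloor\ge1$. Draw $z_0$ uniformly in $\{-T^h,\ldots,T^h\}$ and $z_1,\ldots,z_{h^2}$ uniformly in $\{-T,\ldots,T\}$, all independently, and set
\begin{equation}\label{Xi}
\Xi=\begin{pmatrix}tI_h&B\\B^T&-tI_h\end{pmatrix},
\qquad t=\frac{z_0}{2T^h},
\qquad B=\frac1{2\beta T}\sum_{i=1}^{h^2}z_iB_i.
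\end{equation}
Then $|t|\le\frac12$ and $\|B\|_s\le\frac12$. The singular value decomposition of $B$ shows that the eigenvalues of $\Xi$ are $\pm(t^2+s_i(B)^2)^{1/2}$, $i=1,\ldots,h$, where the $s_i(B)$ are the singular values of $B$. The same holds for $\bar\Xi$, with the averages $\bar t$ and $\bar B$.

If $\bar t\ne0$, then $|\bar t|\ge1/(2bT^h)\ge\theta$. If $\bar B\ne0$, then Lemma~\ref{lem:lattice} and $\|\bar B\|_s\le1$ give $s_h(\bar B)\ge|\det\bar B|\ge(2b\beta T)^{-h}\ge\theta$. This proves (i).

By Lemma~\ref{lem:lattice}, $\bar\Xi=0$ only if the $b$ integer vectors $(z_0,\ldots,z_{h^2})$ sum to zero. Given the first $b-1$ of them, this has probability at most $T^{-h-h^2}\le(4b\beta)^{h(h+1)}\theta^{h+1}$, which proves (ii).

Finally, $\PP[t\ge\frac14]\ge\frac14$. So $\bar t\ge\frac14$ with probability at least $4^{-b}$, which gives (iii).
\end{proof}

\subsection{Slow convergence of adaptive Muon}

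Consider a Muon block of size $n\ge2$ and let $h=\lfloor n/2\rfloor$. Matrices of order $2h$ are placed in its leading corner and completed by zeros. We take $F=I_{2h}/(2h)$. A symmetric matrix with $h$ positive and $h$ negative eigenvalues is then flat, since a small shift of its eigenvalues leaves the sum of their moduli unchanged. We can now prove our main lower bound.

\bthm{th:slow}{Consider a Muon block of size $n\ge2$. For every $b\ge1$ and $k\ge0$, there is a convex problem satisfying Assumptions~\ref{a1} to \ref{a4} on which, with probability at least $\frac12$,
\[
\min_{j\le k}\nuc{G_j}\ge c\,(k+1)^{-\frac\alpha2-\frac{1-\alpha}{2h+6}}.
\]
The noise is bounded, independent of the iterates, and identically distributed up to iteration $k$.}

\begin{proof}
Let $\theta=c_0(k+1)^{-(1-\alpha)/(2h+6)}$ and $\epsilon=\theta\sigma_k/2$, where $c_0$ is small enough for Lemma~\ref{lem:noise} and the definition of the ramp to apply. Take the ramp of direction $F$ and slope $\epsilon$, and let the $\zeta_j^i$ be independent copies of $\min[\sigma_j,\sigma_k]\,\Xi/(2h)$.

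Suppose that $j<k$ and that $G_i=\epsilon F$ for all $i\le j$. For these $i$,
\[
\tG_i=\frac{\sigma_k}{2h}\Big(\bar\Xi_i+\frac\theta2I_{2h}\Big).
\]
If $\bar\Xi_i\ne0$, Lemma~\ref{lem:noise}(i) shows that $\tG_i$ is flat and that $\nuc{\tG_i}=\sigma_k\nuc{\bar\Xi_i}/(2h)$. Let $N_j$ be the number of indices $i<j$ with $\nuc{\bar\Xi_i}\ge h/2$. Then
\[
\gamma_j\ge\varsigma+\frac{\sigma_k^2N_j}{16d}\ge c\,\sigma_k^2(1+N_j).
\]
If $\bar\Xi_j\ne0$, then $u_{j+1}=u_j$ by \eqref{flat}. Otherwise $\tG_j=\epsilon F$ and $u_j-u_{j+1}=\eta\epsilon/\sqrt{\gamma_j}$. In both cases,
\begin{equation}\label{delta}
u_j-u_{j+1}\le\delta_j,
\quad\mbox{where}\quad
\delta_j=\frac{C\,\theta\;\mathbf 1\{\bar\Xi_j=0\}}{\sqrt{1+N_j}}.
\end{equation}

The $\delta_j$ depend only on the noise. The variable $N_j$ is independent of $\bar\Xi_j$ and is binomial with parameters $j$ and $p_0\ge4^{-b}$, so that $\E[1/(1+N_j)]\le1/(p_0(j+1))$. By Jensen's inequality and Lemma~\ref{lem:noise}(ii), $\E[\delta_j]\le C\theta^{h+2}/\sqrt{j+1}$. Markov's inequality then gives
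\[
\PP\Big[\sum_{j<k}\delta_j>\frac{\kappa_f}{2\epsilon}\Big]\le C\,\epsilon\,\theta^{h+2}\sqrt{k+1}\le C\,\theta^{h+3}(k+1)^{\frac{1-\alpha}2}=C\,c_0^{h+3},
\]
where $C$ does not depend on $c_0$. We choose $c_0$ so that this is at most $\frac12$. Outside this event, \eqref{ramp} and \eqref{delta} show by induction that $G_j=\epsilon F$ for all $j\le k$.
\end{proof}

\subsection{Adding momentum and changing the stepsizes}

We now allow any iteration of the form
\begin{equation}\label{general}
M_0=\tG_0,\qquad M_k=\mu M_{k-1}+(1-\mu)\tG_k,\qquad X_{k+1}=X_k-\eta_kV_k,
\end{equation}
where $\mu\in[0,1)$ is fixed, $V_k$ maximizes $\ip{M_k,V}$ over $\|V\|_s\le1$, and the scalar $\eta_k$ is arbitrary. It may even be chosen with full knowledge of $f$. This covers standard Muon with exact orthogonalization, as well as both momentum variants of \cite[Section~3.3]{GT} with constant $\mu$.

\bthm{th:mom}{Consider a Muon block of size $n\ge2$, and let $\alpha=0$ and $b\ge1$. For every sufficiently small $\epsilon$, there is a convex problem satisfying Assumptions~\ref{a1} to \ref{a4} on which, with probability at least $\frac12$, the iterates \eqref{general} satisfy $\nuc{G_k}=\epsilon$ for all
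\[
k\le c\,\epsilon^{-(h+1)}\quad\mbox{if }\mu=0,
\qquad\qquad
k\le c\,\epsilon^{-(h+1)/2}\quad\mbox{if }\mu>0.
\]}

\begin{proof}
We use the ramp of direction $F$ and slope $\epsilon$. If $\mu=0$, let $\theta=2\epsilon/\sigma$ and let the $\zeta_k^i$ be independent copies of $\sigma\Xi/(2h)$. As above, $u_k$ is unchanged until some $\bar\Xi_k$ vanishes. By Lemma~\ref{lem:noise}(ii), this happens within the first $c\,\theta^{-(h+1)}$ iterations with probability at most $\frac12$.

If $\mu>0$, define $\theta$ by $\epsilon=\sigma(1-\mu)^2\theta^2/12$, and let $T$ be the smallest integer with $\mu^T\le(1-\mu)\theta/4$. We use the same noise when $k$ is a multiple of $T$, and no noise otherwise. Let $k=iT+i'$ with $0\le i'<T$, and suppose that $G_j=\epsilon F$ for $j\le k$. Then
\[
M_k=\epsilon F+\frac{\sigma\mu^{i'}}{2h}\Big(w_i\bar\Xi_{iT}+\sum_{l<i}w_l\,\mu^{(i-l)T}\,\bar\Xi_{lT}\Big),
\qquad w_l\in[1-\mu,1].
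\]
The sum over $l$ has spectral norm at most $\mu^T/(1-\mu^T)\le(1-\mu)\theta/3$, and $\mu^{i'}>(1-\mu)\theta/4$. If $\bar\Xi_{iT}\ne0$, Weyl's inequality therefore shows that $2h(M_k-\epsilon F)$ has $h$ eigenvalues at least $\sigma(1-\mu)^2\theta^2/6=2\epsilon$ and $h$ eigenvalues at most $-2\epsilon$. So $M_k$ is flat and $u_{k+1}=u_k$. We conclude as before, now with $\theta$ of order $\sqrt\epsilon$.
\end{proof}

\section{Application to existing algorithms}\label{sec:appl}

\subsection{AdaNorm in an arbitrary norm}

We first identify the geometries for which bounded variance is enough. We say that the method \emph{converges} on a class of problems if $\frac1{k+1}\sum_{j\le k}\E\|G_j\|_*\to0$ for each problem in the class.

\bthm{th:tri}{Consider \alg\ with a single scalar block, and let $\alpha=0$.
\begin{enumerate}
\item[(i)] For any $b$, it converges under Assumptions~\ref{a1} to \ref{a3} if and only if the norm is Euclidean.
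\item[(ii)] For odd $b$, it converges under Assumptions~\ref{a1} to \ref{a4} if and only if the dual norm is strictly convex.
\item[(iii)] For even $b$, it converges under Assumptions~\ref{a1} to \ref{a4} for every norm.
\end{enumerate}}

\begin{proof}
Necessity in (i) and (ii) is given by Theorems~\ref{th:skew} and \ref{th:odd}. If the norm is Euclidean, a linear change of variables reduces the method to AdaNorm. For a smooth function bounded below and an unbiased oracle of bounded variance, the average expected gradient norm of AdaNorm is $\cO(k^{-1/4})$ up to logarithms, for all $\eta,\varsigma>0$ \cite[Proposition~3]{Yang}. This proves (i). In the remaining cases, Theorem~\ref{th:master} and Lemma~\ref{lem:psi}(ii)--(iii) bound the upper limit of the average by $Ct$ for every $t\in(0,1]$.
\end{proof}

\subsection{Adaptive Muon, alone or combined with AdaNorm and AdaGrad}

Let $\mathcal R_k$ be the supremum of $\frac1{k+1}\sum_{j\le k}\E\|G_j\|_*$ over all functions, starting points and oracles satisfying Assumptions~\ref{a1} to \ref{a4}.

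\bthm{th:muon}{Consider any block-wise combination of AdaNorm, full AdaGrad, diagonal AdaGrad and adaptive Muon, whose largest Muon block has size $n\ge2$. If $b$ is odd, then, for all $k\ge0$,
\[
c\,(k+1)^{-\frac\alpha2}\le\mathcal R_k\le C\,(k+1)^{-\frac\alpha2}.
\]
If $b$ is even, then, for all $k\ge0$,
\[
c\,(k+1)^{-\frac\alpha2-\frac{1-\alpha}{2\lfloor n/2\rfloor+6}}
\le\mathcal R_k\le
C\,\big(\log(k+2)\big)^{\frac1{n+2}}\,(k+1)^{-\frac\alpha2-\frac{1-\alpha}{2n+4}}.
\]}

\begin{proof}
The nuclear norm is not strictly convex for $n\ge2$, so the lower bounds follow from Theorems~\ref{th:odd} and \ref{th:slow}. Since $\alpha<1$, we have $\log(k+2)\le C\nu_k$. The first upper bound is then \eqref{rate} with Lemma~\ref{lem:psi}(i). For even $b$, Lemma~\ref{lem:psi}(ii) and (iv) show that \eqref{gain} holds on all blocks with $\psi=c\,t^n$. We apply \eqref{rate} with $t=\min[1,(\log(k+2)/\nu_k)^{1/(n+2)}]$.
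\end{proof}

For $\alpha=0$ and even $b$, the number of iterations needed to guarantee $\mathcal R_k\le\epsilon$ is thus, for small $\epsilon$, at least $c\,\epsilon^{-(2\lfloor n/2\rfloor+6)}$ and at most $C\epsilon^{-(2n+4)}\log^2(1/\epsilon)$. For the $2\times2$ blocks of the example in \cite{GT}, both exponents equal $8$. For every $\alpha\in[0,1)$, the exponent $\alpha/2$ of \cite{GT} is the best one valid for all matrix sizes, even with symmetric noise and an even batch.

These statements concern exponents at fixed $n$ and $b$. The constants deteriorate quickly with $n$, and Lemma~\ref{lem:noise} only applies when $\theta$ is exponentially small in $n$. Our lower bounds therefore limit what can be proved, and are not predictions for large layers at moderate accuracy.

\section{Conclusions}\label{sec:concl}

We have determined when the decaying variance required in \cite{GT} can be replaced by bounded variance at a fixed batch size. For unbiased noise and a scalar preconditioner, this is possible only in Euclidean geometry. For symmetric noise and an even batch, a unified theory including Muon does exist, but its complexity exponent necessarily grows linearly with the size of the largest Muon block.

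We have not determined this exponent exactly for $n\ge3$, where our two bounds differ by a factor smaller than two. Lemma~\ref{lem:pigeon}, applied to $t$ and one column of $B$, shows that the power $h+1$ in Lemma~\ref{lem:noise} is optimal for even $b$ and matrices of the form \eqref{Xi}. A better lower bound would thus need another construction. How many symmetric contractions of order $n$ can have pairwise differences with no eigenvalue in $(-\theta,\theta)$? Our upper bounds also leave out momentum, and all our results assume exact normalization.

\end{document}
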